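# Average Values of States in Trivially Parametric Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The never-worse relation (NWR) compares two states of a parametric Markov chain under every valuation. We ask how they compare under a random one. We study trivially parametric chains, where each transition has its own parameter, and draw the distributions of the states uniformly and independently. We consider the average reachability probability of a state, and the probability that one state is better than another. In both cases, the numbers that occur are exactly the rational linear combinations of 1 and multiple zeta values that lie in $[0,1]$. Moreover, the averages of chains with at most $n$ non-extremal NWR equivalence classes span the same rational vector space as 1 and the multiple zeta values of weight at most $n$. The proof combines a closed formula for the joint density of the values with Brown's theorem on periods of moduli spaces. The results extend to Dirichlet priors with integer weights. In contrast, when shared parameters and constants are allowed, the comparison probabilities span all real periods.

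***Keywords—*** Markov chains, Parameters, Never-worse relation, Multiple zeta values.

## 1 Introduction

A parametric Markov chain (pMC) describes a system whose transition graph is known but whose probabilities are not. The probability of reaching a target from a state is then a rational function of the parameters, called the *value function* of the state. In a *trivially parametric* chain every transition carries its own parameter, so the graph is all that is known.

Engelen, Pérez, and Rao [9, 10], building on [14], compare states through the never-worse relation (NWR). One state is never worse than another if its value is at least as large under all valuations. For trivially parametric chains, they show how to find and collapse the NWR equivalence classes efficiently. The relation says nothing more about two incomparable states, which suggests a quantitative question: *On what fraction of the parameter space is one state better than another, and what is the value of a state on average?*

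In verification, quantities of this kind are approximated by sampling [2] or by partitioning the parameter space [12]. Each is an integral of a rational function over a semialgebraic set, hence a *period* in the sense of Kontsevich and Zagier [13]. The integrand and the domain depend on the spanning forests of an arbitrary graph, so one might expect arbitrary periods to occur. We show that the answer is much more rigid.

In probability theory, our model is the random walk in a Dirichlet environment. Its average value is an absorption probability of the directed edge-reinforced random walk [16]. The closest earlier work is by Sabot [15] (see also [16, Lemma 4]), who uses edge occupation measures as coordinates. This yields a density involving spanning trees, and integrals over a hyperplane arrangement that depends on the graph. We use the values as coordinates, which leads to the same arrangement for all graphs with a given number of classes. Abrams and Kenyon [1] use harmonic functions in a related way for undirected networks.

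Multiple zeta values are known to arise from Selberg integrals [17] and from uniform stick-breaking [8]. To our knowledge, neither the class of numbers arising from general graphs nor its relation to the NWR has been determined before.

**Contributions.** Write $\mathcal Z_n$ for the rational span of 1 and the multiple zeta values of weight at most $n$, and $\mathcal Z=\bigcup_n\mathcal Z_n$. We work with trivially parametric chains under independent uniform priors, or more generally Dirichlet priors with integer weights.

We first compute the joint density of the values of a collapsed chain (Theorem 3). It follows that average values and comparison probabilities lie in $\mathcal Z_n$, where $n$ is the number of non-extremal NWR classes (Theorem 4). We then prove two converses: the average values of chains with at most $n$ such classes span $\mathcal Z_n$ (Theorem 5), and every number in $\mathcal Z\cap[0,1]$ is the average value of a single state (Theorem 6).

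Finally, we show that the threshold problem for average values is equivalent to the sign problem for combinations of multiple zeta values. We also extend the upper bound to Markov decision processes, and show that shared parameters and constants give all real periods (Theorems 7–9).

## 2 Preliminaries

We fix notation for chains and priors, and recall two results from the literature.

### 2.1 Trivially parametric Markov chains

A *trivially parametric Markov chain*, or just *chain*, is a finite directed graph $\mathcal M=(S,E)$ with two absorbing *terminal* states, the target $\top$ and the sink $\bot$. Every other state $u$ has a nonempty set $E(u)$ of successors. A *valuation* $p$ gives each nonterminal state $u$ a distribution $p_u$ in the open simplex $\Delta_u$ over $E(u)$.

The *value* $g_u(p)$ is the probability of reaching $\top$ from $u$. The vector $g(p)$ is the unique solution of
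$$g_u=\sum_{v\in E(u)}p_{uv}\,g_v\qquad(u\text{ nonterminal})\tag{1}$$
that is 1 at $\top$ and 0 at all states with no path to $\top$. Whether a state is reached with probability 0, or with probability 1, depends only on the graph [3, Ch. 10].

States $u,v$ are *NWR equivalent* if $g_u\equiv g_v$. The classes of $\bot$ and $\top$, and their members, are *extremal*. The *rank* of $\mathcal M$ is its number of non-extremal classes.

A chain is *reduced* if no two states are equivalent and no nonterminal state has a self-loop. In a reduced chain, every nonterminal state has at least two successors and can reach both terminals.

### 2.2 Priors

For a vector $\gamma$ of positive integers with sum $|\gamma|$, the *Dirichlet distribution* $\mathrm{Dir}(\gamma)$ has density $d_\gamma(x)\propto\prod_jx_j^{\gamma_j-1}$ on the simplex. A *prior* $\alpha$ puts a positive integer weight $\alpha_{uv}$ on each transition leaving a nonterminal state. Under $\alpha$, the $p_u$ are independent with laws $\mathrm{Dir}(\alpha_u)$. The *uniform prior* has all weights equal to 1.

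We use two standard facts [16, Section 2].

- **(D1)** Merging coordinates of a Dirichlet vector gives a Dirichlet vector whose weights are the corresponding sums. Deleting coordinates and renormalizing gives a Dirichlet vector with the remaining weights.
- **(D2)** For a monomial $p^c=\prod p_{uv}^{c_{uv}}$, the number $\mathbb E_\alpha[p^c]$ is a positive rational, and $\mathbb E_\alpha[p^cf]=\mathbb E_\alpha[p^c]\,\mathbb E_{\alpha+c}[f]$ for bounded measurable $f$.

**Remark 1.** Every prior can be simulated by a uniform one. Replace each transition $(u,v)$ by $\alpha_{uv}$ transitions to fresh states whose only successor is $v$. By (D1), the values of the old states keep their joint law. The rank is unchanged.

### 2.3 Multiple zeta values

An *index* is a tuple $k=(k_1,\dots,k_d)$ of positive integers with $k_1\ge2$. Its *weight* is $|k|=\sum_ik_i$. The associated *multiple zeta value* is
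$$\zeta(k)=\sum_{m_1>\dots>m_d\ge1}m_1^{-k_1}\cdots m_d^{-k_d}.$$
Replacing each $>$ by $\ge$ defines $\zeta^\star(k)$. Splitting the sum according to ties shows that $\zeta^\star(k)-\zeta(k)$ is a sum of multiple zeta values of the same weight with shorter indices. Hence 1 and the $\zeta^\star(k)$ with $|k|\le n$ also span $\mathcal Z_n$. Note that $\mathcal Z_0=\mathcal Z_1=\mathbb Q$.

Let $R_n$ be the $\mathbb Q$-algebra generated by $t_1,\dots,t_n$ and the inverses of all $t_i$, $1-t_i$, and $t_i-t_j$ with $i\ne j$.

**Theorem 1** (From [4, Sections 7–8]). *If $f\in R_n$ is absolutely integrable over $\{0<t_1<\dots<t_n<1\}$, then its integral over this set lies in $\mathcal Z_n$. An expression for it as a rational combination of 1 and multiple zeta values of weight at most $n$ can be computed from $f$.*

This is the real-cell case of [4, Theorem 1.1], in which the coefficients are rational. The ring $R_n$ consists of the regular functions on the moduli space $\mathfrak M_{0,n+3}$. Absolute integrability means that the form has no pole on the divisors bounding the cell.

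### 2.4 Splines

Let $\tau_1,\dots,\tau_r$ be distinct reals, with $r\ge2$, and let $X\sim\mathrm{Dir}(\gamma)$. The density of $\sum_jX_j\tau_j$ is the normalized B-spline with knots $\tau_j$ of multiplicities $\gamma_j$. Writing its divided-difference formula with residues gives the following.

**Theorem 2** (From [7]). *At points $y$ other than the knots, $\sum_jX_j\tau_j$ has density*
$$B_\gamma(y\mid\tau)=(|\gamma|-1)\sum_{j:\,\tau_j>y}\ \operatorname*{Res}_{z=\tau_j}\frac{(z-y)^{|\gamma|-2}}{\prod_i(z-\tau_i)^{\gamma_i}}.$$

Each residue is a polynomial over $\mathbb Q$ in $y$, the $\tau_i$, and the $1/(\tau_i-\tau_j)$.

## 3 The distribution of the value functions

Fix a chain and a prior. The *average value* of a state $s$ is $\bar g_s=\mathbb E[g_s]$. The *advantage* of $v$ over $u$ is $\Pr[g_u<g_v]$. Value functions are continuous, so the advantage is zero exactly when $u$ is never worse than $v$. More generally, an *order event* is a Boolean combination of conditions $g_u<g_v$.

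**Example 1.** Let $u$ move to $\top$ with probability $x$ and otherwise to $v$. Let $v$ move to $\bot$ with probability $y$ and otherwise to $u$. Under the uniform prior,
$$\bar g_u=\int_0^1\!\!\int_0^1\frac{x}{x+y-xy}\,dx\,dy=\sum_{m\ge1}\frac1{m^2(m+1)}=\zeta(2)-1.$$
If the two states share their parameter, so that $x=y$, then $g_u=1/(2-x)$ and the average is $\log2$.

### 3.1 Collapsing NWR equivalence classes

We first check that the collapse from [10] is compatible with priors. An *exit* of a class is a member with a successor outside the class. The next lemma is due to Engelen, Pérez, and Rao, and we include a short proof.

**Lemma 1** (From [9]). *Every non-extremal class has exactly one exit.*

*Proof.* An exit exists because the class can reach $\top$.

Let $T$ be the set of non-extremal states and $A$ the transition matrix restricted to $T$. Every state of $T$ can reach $\top$, so $T$ is transient. Hence $G=(I-A)^{-1}$ is the matrix of expected numbers of visits.

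Let $u$ be an exit, with a successor $v$ outside its class, and choose $p$ with $g_v(p)\ne g_u(p)$. Replace $p_u$ by $(1-\varepsilon)p_u+\varepsilon e_v$, where $e_v$ is the unit vector of $v$. Differentiating (1) at $\varepsilon=0$ shows that $g_w$ has derivative $G_{wu}(g_v-g_u)$ for each $w\in T$.

If $w$ is equivalent to $u$, it follows that $G_{wu}=G_{uu}$. But $G_{wu}$ is $G_{uu}$ times the probability of reaching $u$ from $w$. So $w$ reaches $u$ almost surely, under $p$ and hence under all valuations. Two distinct exits of one class would thus reach each other almost surely, contradicting transience. ∎

**Lemma 2.** *For every chain $\mathcal M$ with a prior, there is a reduced chain $\mathcal M'$ with a prior whose states are the classes $[u]$ of $\mathcal M$, such that $(g_u)_{u\in S}$ and $(g'_{[u]})_{u\in S}$ have the same law.*

*Proof.* The extremal classes become the terminals. Let $C$ be another class, with exit $u$. For each class $D\ne C$ meeting $E(u)$, add a transition $(C,D)$ and put
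$$p'_{CD}=\frac{\sum_{v\in D}p_{uv}}{\sum_{v\notin C}p_{uv}},\qquad \alpha'_{CD}=\sum_{v\in D}\alpha_{uv},$$
where the sums range over successors of $u$. By (D1), the $p'_C$ are independent with laws $\mathrm{Dir}(\alpha'_C)$.

Write $g_C$ for the common value function of $C$. Equation (1) at $u$ gives $g_C=\sum_Dp'_{CD}\,g_D$. By Lemma 1, a path from $C$ to $\top$ in $\mathcal M$ induces one in $\mathcal M'$. Uniqueness in (1) now gives $g'_C(p')=g_C(p)$. In particular, distinct states of $\mathcal M'$ have distinct value functions. ∎

### 3.2 Values as coordinates

Consider a reduced chain with nonterminal states $1,\dots,n$, where $n\ge1$. For $t\in\mathbb R^n$, put $t_\bot=0$ and $t_\top=1$. A *forest* is a map $F$ choosing a successor $F(u)$ of each nonterminal state $u$, such that iterating $F$ always leads to a terminal.

The main observation is that (1) is also linear in $p$. Once the values are known, one probability per state can be recovered by dividing by a difference of two values.

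**Theorem 3.** *In a reduced chain with prior $\alpha$, the vector $(g_1,\dots,g_n)$ has density*
$$\rho(t)=\sum_{F\text{ forest}}\ \prod_{u=1}^n\frac{\alpha_{uF(u)}}{|\alpha_u|}\;B_{\alpha_u+e_{F(u)}}\big(t_u\ \big|\ (t_v)_{v\in E(u)}\big).\tag{2}$$
*On each cell $\{0<t_{\pi(1)}<\dots<t_{\pi(n)}<1\}$, where $\pi$ is a permutation, $\rho$ agrees with an element of $R_n$.*

*Proof.* For each $u$, choose distinct successors $a_u,b_u$. As coordinates on $\Delta_u$, use $\xi_u=p_{ua_u}$ and $q_u=(p_{uv})_{v\in E(u)\setminus\{a_u,b_u\}}$.

Let $\Omega$ be the open set of valuations at which all $n+2$ values are distinct. It has full measure, since the value functions are distinct rational functions. On $\Omega$, equation (1) with $t=g(p)$ is equivalent to
$$\xi_u=\frac{t_u-t_{b_u}-\sum_{v\ne a_u,b_u}q_{uv}\,(t_v-t_{b_u})}{t_{a_u}-t_{b_u}}\qquad(1\le u\le n).\tag{3}$$

Let $U$ be the open set of pairs $(t,q)$ such that the $t_v$, $v\in S$, are distinct and the vectors $p_u$ defined by (3) lie in $\Delta_u$. For such a pair, $t$ solves (1), so $t=g(p)$. Hence $p\mapsto(g(p),q)$ is a diffeomorphism from $\Omega$ onto $U$, with inverse given by (3).

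Let $A=(p_{uw})_{1\le u,w\le n}$. Differentiating $t_u=\sum_vp_{uv}t_v$ with respect to $t_w$, at fixed $q$, gives
$$\delta_{uw}=p_{uw}+(t_{a_u}-t_{b_u})\frac{\partial\xi_u}{\partial t_w}.$$
The Jacobian of the inverse map is therefore $\det(I-A)/\prod_u(t_{a_u}-t_{b_u})$. By the matrix-tree theorem [5],
$$\det(I-A)=\sum_F\prod_up_{uF(u)}>0.$$

For fixed $t$, the vector $p_u$ depends only on $q_u$. Changing variables and integrating out $q$, we get
$$\rho(t)=\sum_F\prod_u\int\frac{p_{uF(u)}\,d_{\alpha_u}(p_u)}{|t_{a_u}-t_{b_u}|}\,dq_u,$$
where $d_{\alpha_u}$ is extended by zero outside $\Delta_u$.

Now use $p_{uv}\,d_{\alpha_u}=(\alpha_{uv}/|\alpha_u|)\,d_{\alpha_u+e_v}$. For fixed $(t_v)_{v\in E(u)}$, equation (3) is an affine substitution between $\xi_u$ and $t_u$; here we use that $u\notin E(u)$. So
$$\int \frac{d_\gamma(p_u)}{|t_{a_u}-t_{b_u}|}\,dq_u$$
is the density at $t_u$ of $\sum_vX_vt_v$ for $X\sim\mathrm{Dir}(\gamma)$. Theorem 2 gives (2) almost everywhere.

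On a cell, the set of knots exceeding $t_u$ is fixed for each $u$. Every factor in (2) is then an element of $R_n$. ∎

For the chain of Example 1, the density is $(t_u-t_v)/\big(t_u^2(1-t_v)^2\big)$ on $0<t_v<t_u<1$, and zero elsewhere.

**Theorem 4.** *Consider a chain of rank $n$ with a prior. For every polynomial $f$ over $\mathbb Q$ and every order event $\Phi$, we have $\mathbb E[f(g)\mathbf 1_\Phi]\in\mathcal Z_n$, and an expression for it can be computed. In particular, all average values and advantages lie in $\mathcal Z_n$.*

*Proof.* By Lemma 2, whose construction is effective, we may assume the chain is reduced. The case $n=0$ is trivial.

Otherwise, the values almost surely lie in one of the $n!$ cells, and $\Phi$ has a constant truth value on each cell. The expectation is therefore a sum of integrals of $f\rho$ over cells. On each cell $f\rho$ belongs to $R_n$. It is absolutely integrable because $f$ is bounded there and $\rho$ is a probability density. Rename the variables and apply Theorem 1. ∎

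The weight depends only on the rank. It does not grow with the out-degrees, even though they determine the dimension of the original integral.

## 4 Constructing chains for multiple zeta values

We now prove the converses. We first construct one chain per index, and then combine such chains to obtain a prescribed number.

### 4.1 Restart chains

Let $k=(k_1,\dots,k_d)$ be an index and $r=|k|-1$. Define the binary word
$$w_1\cdots w_r=0^{k_1-2}1\;0^{k_2-1}1\cdots0^{k_d-1}1.$$
The *restart chain* $\mathcal M_k$ has nonterminal states $0,\dots,r$, and we identify $r+1$ with $\bot$. State $j$ moves to $j+1$ with probability $x_j$. With probability $1-x_j$, it moves

- to $\top$, if $j=0$;
- to $\bot$, if $j\ge1$ and $w_j=0$;
- to state $0$, if $j\ge1$ and $w_j=1$.

The two successors of each state are distinct because $w_r=1$. Under the uniform prior, the $x_j$ are independent and uniform on $(0,1)$.

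The computation below adapts the integral representation of $\zeta^\star$ over a cube due to Zlobin [19].

**Lemma 3.** *Let $c=\zeta^\star(k_2+1,k_3,\dots,k_d)$, or $c=1$ if $d=1$. In $\mathcal M_k$ with the uniform prior,*
$$\bar g_0=\sum_{j=2}^{k_1}(-1)^{k_1-j}\,\zeta^\star(j,k_2,\dots,k_d)+(-1)^{k_1-1}c.$$
*In particular, $\bar g_0-\zeta^\star(k)\in\mathcal Z_{|k|-1}$.*

*Proof.* For $j\ge1$, let $y_j$ be the probability of reaching state $0$ from $j$. For $m\ge1$, put $\mu_j(m)=\mathbb E[y_j^{m-1}]$. Since $y_{r+1}=0$, the number $\mu_{r+1}(m)$ is 1 for $m=1$ and 0 otherwise.

If $w_j=0$, then $y_j=x_jy_{j+1}$, and so $\mu_j(m)=\mu_{j+1}(m)/m$.

If $w_j=1$, then $y_j=1-x_j(1-y_{j+1})$. The identity $\int_0^1(1-x(1-y))^{m-1}dx=\frac1m\sum_{l=1}^my^{l-1}$ then gives $\mu_j(m)=\frac1m\sum_{l=1}^m\mu_{j+1}(l)$.

Reading the word from right to left, we obtain
$$\mu_1(m)=\frac{H_m}{m^{k_1-1}},\qquad H_m=\sum_{m\ge m_2\ge\dots\ge m_d\ge1}m_2^{-k_2}\cdots m_d^{-k_d},$$
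with $H_m=1$ if $d=1$.

Now $g_0=(1-x_0)\sum_{m\ge1}(x_0y_1)^{m-1}$ and $\mathbb E[(1-x_0)x_0^{m-1}]=1/(m(m+1))$. Hence $\bar g_0=S_{k_1}$, where
$$S_j=\sum_{m\ge1}\frac{H_m}{m^j(m+1)}.$$
For $j\ge2$ we have $S_j+S_{j-1}=\zeta^\star(j,k_2,\dots,k_d)$. Moreover $S_1=c$, because $\sum_{m\ge l}1/(m(m+1))=1/l$. The formula follows. Every term other than $\zeta^\star(k)$ has weight less than $|k|$. ∎

**Example 2.** The indices $(2)$, $(3)$, and $(2,1)$ give the average values $\zeta(2)-1$, $\zeta(3)-\zeta(2)+1$, and $2\zeta(3)-\zeta(2)$.

**Theorem 5.** *For every $n$, the average values of chains of rank at most $n$, under the uniform prior, span $\mathcal Z_n$ over $\mathbb Q$.*

*Proof.* The span is contained in $\mathcal Z_n$ by Theorem 4, and it contains $\bar g_\top=1$. The chain $\mathcal M_k$ has rank at most $|k|$. By Lemma 3 and induction on the weight, the span contains every $\zeta^\star(k)$ with $|k|\le n$. ∎

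**Remark 2.** Acyclic chains have polynomial value functions, so their average values are rational. Their advantages nevertheless span $\mathcal Z$.

To see this, add to $\mathcal M_k$ a state $z$ with successors $\bot$ and $\top$, and redirect to $z$ all transitions entering state $0$. The result is acyclic, and state $0$ has value $g'_0=1-x_0+x_0y_1g_z$. Thus $g_z<g'_0$ exactly when $g_z<(1-x_0)/(1-x_0y_1)=g_0$. Since $g_z$ is uniform and independent of $g_0$, this event has probability $\bar g_0$.

### 4.2 From linear combinations to single chains

Let $\mathcal A$ be the set of average values over all chains, states, and priors. By Remark 1, the uniform prior gives the same set.

**Lemma 4.** *Every $z\in\mathcal Z$ can be written as $\beta+Na$ with $\beta\in\mathbb Q$, $N\in\mathbb Q_{>0}$, and $a\in\mathcal A$. Moreover, $\mathcal A$ contains $0$ and $1$ and is closed under rational convex combinations.*

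*Proof.* The terminals give 0 and 1. For a convex combination with positive rational coefficients, take copies of the chains that share only their terminals. By adding states with a single successor, we may assume their start states are distinct. Add a new state with transitions to these start states, with integer weights proportional to the coefficients. By independence, its average value is the required combination.

Exchanging the terminals of a reduced chain shows that $\mathcal A$ is closed under $a\mapsto1-a$. By Theorem 5, $z$ is a rational combination of elements of $\mathcal A$. Replace each term $-\kappa a$ with $\kappa>0$ by $\kappa(1-a)-\kappa$. Then take for $N$ the sum of the resulting positive coefficients, and for $a$ the corresponding convex combination. If there are no such coefficients, take $N=1$ and $a=0$. ∎

It remains to remove $\beta$ and $N$. We do this by unrolling the chain. Unrolling would normally duplicate parameters, but on average it can be replaced by an update of the prior.

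**Lemma 5.** *For every $a\in\mathcal A$ and $\varepsilon>0$, there are rationals $b$ and $0\le\delta<\varepsilon$, and some $a'\in\mathcal A$, such that $a=b+\delta a'$.*

*Proof.* Let $a=\bar g_s$ in a reduced chain with prior $\alpha$. Let $\Pi_L$ be the set of paths from $s$ with $L$ transitions that avoid the terminals. For $\pi\in\Pi_L$, let $c(\pi)$ count the uses of each transition, and let $v(\pi)$ be the last state. Then
$$g_s=h_L+\sum_{\pi\in\Pi_L}p^{c(\pi)}g_{v(\pi)},$$
where the polynomial $h_L$ is the probability of reaching $\top$ within $L$ steps. By (D2),
$$a=\mathbb E_\alpha[h_L]+\sum_{\pi\in\Pi_L}\mathbb E_\alpha\big[p^{c(\pi)}\big]\;\mathbb E_{\alpha+c(\pi)}\big[g_{v(\pi)}\big].$$

Put $b=\mathbb E_\alpha[h_L]$ and $\delta=\sum_\pi\mathbb E_\alpha[p^{c(\pi)}]$. Both are rational. The number $\delta$ is the average probability of avoiding the terminals for $L$ steps, so it tends to 0 by dominated convergence. Choose $L$ with $\delta<\varepsilon$.

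If $\delta=0$, take $a'=0$. Otherwise, $a'=(a-b)/\delta$ is a rational convex combination of average values, and lies in $\mathcal A$ by Lemma 4. ∎

**Theorem 6.** *For a real number $z$, the following are equivalent.*

1. *$z$ is an average value in a trivially parametric chain with the uniform prior.*
2. *$z$ is an advantage in a trivially parametric chain with the uniform prior.*
3. *$z\in\mathcal Z\cap[0,1]$.*

*The same holds if arbitrary priors with positive integer weights are allowed.*

*Proof.* By Remark 1, the choice of priors makes no difference. For (1)⇒(2), add a state $u$ with successors $\bot,\top$, a uniform distribution, and no incoming transitions. Then $\Pr[g_u<g_s]=\bar g_s$. The implication (2)⇒(3) is Theorem 4.

For (3)⇒(1), we may assume $0<z<1$. Write $z=\beta+Na$ by Lemma 4. Apply Lemma 5 to $a$ with $\varepsilon=\min(z,1-z)/N$. This gives
$$z=b'+\delta'a',\qquad b'=\beta+Nb,\qquad 0\le\delta'=N\delta<\min(z,1-z).$$
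As $0\le a'\le1$, we have $b'\ge z-\delta'>0$ and $b'+\delta'\le z+\delta'<1$. So $z$ is a rational convex combination of $1$, $a'$, and $0$. By Lemma 4, $z\in\mathcal A$. ∎

Consider now the walk that picks outgoing transitions in proportion to their weights, starting from $\alpha$, and adds 1 to the weight of each transition it takes. This directed edge-reinforced random walk reaches $\top$ from $s$ with probability $\bar g_s$ [16, Lemma 2]. Hence, over finite graphs with positive integer initial weights, its absorption probabilities are exactly the numbers in $\mathcal Z\cap[0,1]$.

## 5 Decision problems and other models

### 5.1 Comparing an average value with a threshold

The *average-value problem* asks whether $\bar g_s\ge\lambda$, given a chain, a prior, a state $s$, and $\lambda\in\mathbb Q$. The *zeta sign problem* asks whether a given rational combination of 1 and multiple zeta values is nonnegative.

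**Theorem 7.** *The two problems are equivalent under computable many-one reductions. For each fixed $n$, the average-value problem is decidable for chains of rank at most $n$. It is decidable for all chains if, as conjectured, the regularized double shuffle relations [11] span all rational linear relations among 1 and the multiple zeta values.*

*Proof.* Theorem 4 reduces the first problem to the second. Conversely, the proofs of Theorem 5 and Lemma 4 effectively rewrite a given combination as $\beta+N\bar g_s$. This is nonnegative exactly when $\bar g_s\ge-\beta/N$.

Multiple zeta values can be approximated to any precision, so a test for zero suffices to decide the sign. There are finitely many indices of weight at most $n$. The rational relations among their values and 1 therefore have a finite basis, which can be built into an algorithm for that $n$. Under the conjecture, a spanning set of these relations can be computed from $n$. ∎

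The unconditional statement asserts that an algorithm exists for each $n$. It does not tell us how to find it.

### 5.2 Markov decision processes

The NWR was introduced for Markov decision processes (MDPs) [14]. In a *trivially parametric MDP*, each nonterminal state is either *controlled* or *random*, and valuations and priors concern only the random states. A positional strategy $\sigma$ picks a successor of each controlled state, and so induces a chain $\mathcal M_\sigma$ with values $g^\sigma$.

For each valuation, the vector $\mathrm{val}$ of maximal reachability probabilities is the least nonnegative fixed point of the Bellman operator. It equals $g^\sigma$ for some positional $\sigma$ [3, Ch. 10]. We call such a strategy *optimal* for that valuation.

**Theorem 8.** *Consider a trivially parametric MDP with $n$ random states and a prior. For every state $s$ and positional strategy $\sigma$, both $\mathbb E[\mathrm{val}_s]$ and $\Pr[\sigma\text{ is optimal}]$ lie in $\mathcal Z_n$.*

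*Proof.* A state with a single successor is equivalent to that successor, so it is not an exit. By Lemma 1, each $\mathcal M_\sigma$ therefore has rank at most $n$.

The strategy $\sigma$ is optimal exactly when $g^\sigma_u\ge g^\sigma_v$ for all controlled $u$ and all $v\in E(u)$. Indeed, this condition says that $g^\sigma$ is a Bellman fixed point, and then $\mathrm{val}\le g^\sigma\le\mathrm{val}$. It is an order event of $\mathcal M_\sigma$, so Theorem 4 gives the second claim.

Suppose $\sigma$ is optimal. By uniqueness in (1), another strategy $\tau$ is optimal exactly when both of the following hold:

- $g^\sigma_u=g^\sigma_{\tau(u)}$ for every controlled $u$;
- $g^\sigma_u=g^\sigma_\bot$ for every $u$ with no path to $\top$ in $\mathcal M_\tau$.

Order the strategies linearly. The event $\Phi_\sigma$ that $\sigma$ is the first optimal strategy is then an order event of $\mathcal M_\sigma$. These events partition the valuations, so $\mathbb E[\mathrm{val}_s]=\sum_\sigma\mathbb E[g^\sigma_s\mathbf 1_{\Phi_\sigma}]$. Theorem 4 applies to each term. ∎

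### 5.3 Shared parameters

Finally, we drop trivial parameterization. Consider pMCs whose transitions are labeled by $x_i$, $1-x_i$, or rational constants, where a parameter may occur at several states. Draw $x$ uniformly from $(0,1)^m$.

**Theorem 9.** *The advantages of such pMCs span the space of all real periods over $\mathbb Q$. Acyclic pMCs suffice.*

*Proof.* An advantage is the volume of a bounded semialgebraic set defined over $\mathbb Q$, so it is a period.

Conversely, Viu-Sos [18] shows that every nonzero real period is, up to sign, the volume of a compact semialgebraic set $K$ defined over the real algebraic numbers. By quantifier elimination, $K$ is described by sign conditions on nonzero polynomials $f_1,\dots,f_r$ over $\mathbb Q$. After a rational scaling and translation, we may assume $K\subseteq(0,1)^m$.

Outside a null set, $\mathbf 1_K$ is a function of the signs $\operatorname{sgn}f_i\in\{-1,1\}$. It is therefore a rational combination of the products
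$$\prod_{i\in I}\operatorname{sgn}f_i=2\cdot\mathbf 1\Big[\prod_{i\in I}f_i>0\Big]-1.$$
So it suffices to realize $\Pr[f>0]$ as an advantage, for an arbitrary $f\in\mathbb Q[x]$.

Chonev's trick [6], in the form of [10, Lemma 1], writes $f=N(c+\sum_jc_jQ_j)$. Here $N>0$, the number $c$ is rational, the $c_j$ are positive rationals with $|c|+\sum_jc_j\le1$, and each $Q_j$ is a product of terms $x_i$ and $1-x_i$. Put
$$h=\max(c,0)+\sum_jc_jQ_j,\qquad h'=\max(-c,0).$$
Both are value functions of acyclic pMCs: choose a summand with probability equal to its coefficient, and test its factors in turn, sending all remaining probability to $\bot$. Since $f=N(h-h')$, we have $\Pr[f>0]=\Pr[h'<h]$. ∎

Periods such as $\log2$ and $\sqrt2$ are expected to lie outside $\mathcal Z$, but we do not prove any such separation.

## 6 Conclusions

We have determined which numbers occur as average values and advantages in trivially parametric Markov chains under uniform or integer Dirichlet priors. They are the elements of $\mathcal Z\cap[0,1]$, and the filtration of $\mathcal Z$ by weight matches the number of non-extremal NWR classes. The collapse of those classes, proposed as a pre-processing step, is also what allows the values to serve as coordinates on the parameter space.

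Our procedure is effective, but we make no claim about its efficiency. The complexity of computing the closed form remains to be determined. It would also be interesting to know which periods arise when states are compared with respect to two different targets at once, since the values then form a configuration of points in the plane.
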